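# Convergence of the Empirical Mean Residual Life: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Wellner proved that the empirical mean residual life function is strongly consistent and asymptotically Gaussian, in weighted uniform metrics, on intervals expanding to the half line. Their proofs rest on four limit theorems for weighted empirical processes and empirical ratios. Both results are derived here directly from the inequalities of Doob and Hardy. Several hypotheses drop out, and the simultaneous confidence bands follow from the same argument.

## 1. Introduction and summary

Throughout, $X,X_1,X_2,\dots$ are independent lifetimes with distribution function $F$, density $f>0$ on $\mathbb R^+=[0,\infty)$, finite mean, and variance $\sigma^2\le\infty$. Write $\overline F=1-F$ and $\overline{\mathbb F}_n(x)=n^{-1}\#\{i\le n:X_i>x\}$. The mean residual life function and its empirical version are

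$$
e(x)=E(X-x\mid X>x)=\frac{1}{\overline F(x)}\int_x^\infty\overline F\,dI,
\qquad
\hat e_n(x)=\frac{\sum_{i\le n}(X_i-x)^+}{n\overline{\mathbb F}_n(x)} .
$$

Here $I$ is Lebesgue measure and $0/0=0$. The function $e$ is positive and continuous.

Yang (1978) established strong consistency and weak convergence of $\hat e_n$ on compact intervals. The main results of Hall and Wellner (2017), their Theorems 2.1 and 2.2, carry these into the right tail. We prove both at full strength, under the same numbers.

The original proofs reduce the problem to the tail behavior of the empirical distribution function. They then quote four results:

- a weighted Glivenko–Cantelli theorem (Wellner, 1977);
- an almost sure bound on $\overline F/\overline{\mathbb F}_n$ down to levels of order $n^{-1}\log\log n$ (Wellner, 1978);
- convergence of the uniform empirical process in weighted metrics (Shorack, 1972);
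- a ratio limit theorem (Wellner, 1978).

None of these is quoted here. The first two are avoided because $x+\hat e_n(x)$ increases with $x$. It is therefore enough to bound $\hat e_n$ at the ages where $\overline F=2^{-k}$, and at each such age it is a running average. The third is avoided because $\overline{\mathbb F}_n(x)(\hat e_n(x)-e(x))$ is exactly the error made in predicting the sample mean from the data available at age $x$. Doob's inequality applies to this error directly. The fourth is a one-line consequence of the same inequality.

Besides the strong law and the Borel–Cantelli lemma, we need three textbook inequalities (Doob, 1953, Chapter VII; Hardy, Littlewood and Pólya, 1952, Theorem 327).

**(D1)** If $Y_1,Y_2,\dots$ are nonnegative and i.i.d. with mean 1, then $P(\sup_m m^{-1}\sum_{j\le m}Y_j>\lambda)\le1/\lambda$ for $\lambda>0$. This is Doob's inequality for the reverse martingale of averages.

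**(D2)** A right-continuous martingale $M$ satisfies $E\sup_xM(x)^2\le4\sup_xEM(x)^2$.

**(H)** For $g\ge0$, $\ \int_0^1\big\{(1-t)^{-1}\int_t^1g\,dI\big\}^2dt\le4\int_0^1g^2\,dI$.

Section 2 contains the two theorems and their proofs. Section 3 gives distributions to which they apply although the original conditions fail. The confidence bands are deduced in Section 4.

Some earlier work should be credited. Csörgő, Csörgő and Horváth (1986) and Csörgő and Zitikis (1996) developed the asymptotic theory further, the latter with optimal classes of weights on the whole half line. To our recollection, the sufficiency of a finite variance in the unweighted case already appears in the former. Our contribution is the proof, and we claim no priority for the weakened hypotheses. Gill (1983) controlled the right tail of the product-limit estimator by stochastic calculus and linear bounds for empirical distribution functions, with applications to mean lifetime. His is the closest martingale approach known to us.

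The conditional expectation martingale used below is familiar from Ritov and Wellner (1988) and Efron and Johnstone (1990). Klaassen and Wellner (2020) explain its connection with Hardy's inequality. The identity $\sigma^2=Ee^2(X)$ goes back to Pyke (1965), and (2.6) is an inequality of the type proved by Birnbaum and Marshall (1961). The martingale property of $\overline{\mathbb F}_n/\overline F$ is classical. Hall and Wellner themselves note the cumulative sum in (2.7) and the independent increments of its limit, but do not use them to prove convergence.

## 2. Convergence on $\mathbb R^+$; covariance and a maximal inequality

We write $\|g\|_a^b$ for the supremum of $|g|$ between $a$ and $b$, finite endpoints included, and $\|g\|=\|g\|_0^\infty$. Monotonicity is meant in the weak sense. The class $\mathcal H(\downarrow)$ consists of the decreasing functions $h\ge0$ on $[0,1]$ with $1/h$ integrable. The class $\mathcal Q(\downarrow)$ consists of the continuous decreasing functions $q\ge0$ on $[0,1]$ with $1/q^2$ integrable. All these functions are positive on $[0,1)$.

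**Theorem 2.1** (Consistency). *For every $h\in\mathcal H(\downarrow)$,*

$$
\left\|\frac{(\hat e_n-e)\overline F}{h(F)\,e}\right\|\to_{a.s.}0 .\tag{2.1}
$$

*Consequently, if $\|e\,h(F)\|<\infty$ for some $h\in\mathcal H(\downarrow)$, then $\|(\hat e_n-e)\overline F\|\to_{a.s.}0$.*

Hall and Wellner take these suprema only over $\overline F(x)\ge\alpha n^{-1}\log\log n$, with $\alpha>1$. They also impose their Condition 1a for the first assertion. For the second they impose Condition 1b, which adds $\int_0^\infty h(F)\,dI<\infty$ to the hypothesis above.

*Proof.* Below the largest observation, $x+\hat e_n(x)$ is the average of the observations exceeding $x$. From there on it equals $x$. It is therefore increasing. By the strong law it converges almost surely, at all rational $x$, to the continuous function $x+e(x)$. Hence, almost surely, $\hat e_n\to e$ uniformly on compact intervals.

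Define $x_k$ by $\overline F(x_k)=2^{-k}$, and put

$$
c_k=\frac{2^{-k}}{h(1-2^{-k})},\qquad R_k=\sup_n\frac{\hat e_n(x_k)}{e(x_k)} .
$$

Then $R_k\ge1$ almost surely, and $\sum_kc_k\le2\int_0^1(1/h)\,dI<\infty$ because $1/h$ increases. The successive excesses of the observations that exceed $x_k$ are i.i.d. with mean $e(x_k)$. The nonzero values of $\hat e_n(x_k)$ are their running averages. So (D1) gives $P(c_kR_k>\varepsilon)\le c_k/\varepsilon$, and by Borel–Cantelli $c_kR_k\to0$ almost surely.

Let $x_{k-1}\le x\le x_k$. Monotonicity of $x+\hat e_n(x)$ and of $\overline F$ gives

$$
\hat e_n(x)\le x_k-x+\hat e_n(x_k),\qquad
e(x)\ge2^{k-1}\int_x^\infty\overline F\,dI\ge\tfrac12\{x_k-x+e(x_k)\}.
$$

Thus $0\le\hat e_n(x)/e(x)\le2R_k$, while $\overline F(x)/h(F(x))\le2c_k$. The function in (2.1) is therefore bounded in absolute value by $4c_kR_k$ on this interval, for all $n$ at once. On $[0,x_K]$ it tends to zero uniformly. So the limit superior in (2.1) is at most $4\sup_{k>K}c_kR_k$. Let $K\to\infty$. ∎

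The weak convergence theorem is stated for a special construction. For each $n$ there are independent uniform variables $\xi_{n1},\dots,\xi_{nn}$ with empirical process $\mathbb U_n$. On the same space there is a Brownian bridge $\mathbb U$ with

$$
\|\mathbb U_n-\mathbb U\|_0^1\to_p0 .\tag{2.2}
$$

This is the coupling form of Donsker's theorem, and it is the only property of the construction that we use. From now on the $n$th sample is $X_i=F^{-1}(\xi_{ni})$, $i\le n$.

Set $\mathbb Z_n=n^{1/2}(\hat e_n-e)$ and $\mathbb V_n=\overline{\mathbb F}_n\mathbb Z_n$. Since $n^{1/2}(\overline{\mathbb F}_n-\overline F)=-\mathbb U_n(F)$, we have for all $x\ge0$

$$
\mathbb V_n(x)=-\int_x^\infty\mathbb U_n(F)\,dI+e(x)\,\mathbb U_n(F(x)).\tag{2.3}
$$

The limit process is $\mathbb Z=\mathbb V/\overline F$, where

$$
\mathbb V(x)=-\int_x^\infty\mathbb U(F)\,dI+e(x)\,\mathbb U(F(x)).\tag{2.4}
$$

If $\sigma^2<\infty$, this integral converges at infinity in $L^2$. Indeed $\mathbb U$ and $\mathbb U_n$ have the same covariance, so $\int_s^t\mathbb U(F)\,dI$ has variance $\operatorname{Var}(X\wedge t-X\wedge s)\le E[X^2;X>s]$. It follows that $\mathbb V$ is a continuous centered Gaussian process with the same covariance as $\mathbb V_n$.

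**Proposition 2.1.** *Let $\sigma^2<\infty$, and let $Y$ be $\mathbb V_n$ or $\mathbb V$. For $0\le x\le y$,*

$$
E\,Y(x)Y(y)=v(y),\quad\text{where}\quad v(y)\equiv\overline F(y)\operatorname{Var}(X\mid X>y)=\int_y^\infty e^2\,dF .\tag{2.5}
$$

*For every positive, continuous, decreasing $w$ on $\mathbb R^+$ and every $T\ge0$,*

$$
E\big(\|Y/w\|_T^\infty\big)^2\le9\int_T^\infty(e/w)^2\,dF .\tag{2.6}
$$

*Proof.* Let $\mathcal F_x$ be generated by $X_i\wedge x$ and $1\{X_i>x\}$, $i\le n$. Given $\mathcal F_x$, a lifetime $X_i\le x$ is known, and a lifetime $X_i>x$ has conditional mean $x+e(x)$. So, with $S=n^{-1/2}\sum_{i\le n}X_i$,

$$
\mathbb V_n(x)=n^{-1/2}\sum_{i\le n}\{X_i-x-e(x)\}1\{X_i>x\}=S-E(S\mid\mathcal F_x).\tag{2.7}
$$

The first expression gives $E\mathbb V_n(y)^2=v(y)$. The second shows that $\mathbb V_n(y)$ is orthogonal to the $\mathcal F_y$-measurable variable $\mathbb V_n(x)-\mathbb V_n(y)$. This proves the covariance formula. With $A(y)=\int_y^\infty\overline F\,dI$ we have $v(y)=2\int_y^\infty A\,dI-A(y)^2/\overline F(y)$, whence $dv=-e^2\,dF$. Since $v(y)\le E[X^2;X>y]\to0$, (2.5) follows.

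For fixed $x$, the process $\{Y(x)-Y(y):y\ge x\}$ is a right-continuous martingale. For $\mathbb V_n$ this is (2.7). For the Gaussian process $\mathbb V$ it holds because (2.5) makes the increments independent. The second moments are $v(x)-v(y)\le v(x)$, so (D2) and the triangle inequality in $L^2$ give

$$
E\sup_{y\ge x}Y(y)^2\le(1+2)^2v(x)=9\int_x^\infty e^2\,dF .
$$

Now put $\varphi=w^{-2}1_{[T,\infty)}$. For $\lambda>0$ the set $\{\varphi\ge\lambda\}$ is empty or a closed half line. Taking $\sup\emptyset=0$, we obtain

$$
E\sup_x\varphi(x)Y(x)^2\le\int_0^\infty E\sup_{\{\varphi\ge\lambda\}}Y^2\,d\lambda
\le9\int_0^\infty\!\!\int_{\{\varphi\ge\lambda\}}e^2\,dF\,d\lambda=9\int\varphi\,e^2\,dF .\qquad∎
$$

Hall and Wellner work under one of the following conditions.

**Condition 2a.** The variance is finite, and for some $q\in\mathcal Q(\downarrow)$ and $M_2<\infty$ we have $\int_x^\infty q(F)\,dI\le M_2\,q(F(x))\,e(x)$ for all $x\ge0$.

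**Condition 2b.** The variance is finite, and $\int_0^\infty q(F)\,dI<\infty$ for some $q\in\mathcal Q(\downarrow)$.

Since $\overline F\le q(F)^2\int_0^1q^{-2}\,dI$, either condition implies $\int_0^\infty\overline F^{1/2}dI<\infty$. As $E|\mathbb U(F)|\le\overline F^{1/2}$, the integral in (2.4) is then an ordinary, almost surely absolutely convergent one. So $\mathbb Z$ is their limit process.

**Theorem 2.2** (Process convergence). *Let $b_n=F^{-1}(1-a_n)$, where $a_n\to0$ and $na_n\to\infty$. Under Condition 2a, with the function $q$ appearing there,*

$$
\left\|\frac{(\mathbb Z_n-\mathbb Z)\overline F}{q(F)\,e}\right\|_0^{b_n}\to_p0 .\tag{2.8}
$$

*Whenever $\sigma^2<\infty$, and in particular under Condition 2b,*

$$
\|(\mathbb Z_n-\mathbb Z)\overline F\|_0^{b_n}\to_p0 .\tag{2.9}
$$

*Proof.* Let $w$ be positive, continuous and decreasing, with $\int(e/w)^2dF<\infty$. Put $\Delta_n=\mathbb V_n-\mathbb V$. For $x\le T$, formulas (2.3) and (2.4) give $|\Delta_n(x)-\Delta_n(T)|\le(T+2\|e\|_0^T)\|\mathbb U_n-\mathbb U\|_0^1$. As $w$ decreases,

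$$
\|\Delta_n/w\|\le\frac{T+2\|e\|_0^T}{w(T)}\,\|\mathbb U_n-\mathbb U\|_0^1+\|\Delta_n/w\|_T^\infty .
$$

For fixed $T$ the first term tends to zero in probability by (2.2). By (2.6), the second has mean square at most $36\int_T^\infty(e/w)^2dF$ for every $n$. Letting $n\to\infty$ and then $T\to\infty$ yields

$$
\|(\mathbb V_n-\mathbb V)/w\|\to_p0 .\tag{2.10}
$$

Next, $P(X_i>y\mid\mathcal F_x)=1\{X_i>x\}\overline F(y)/\overline F(x)$ for $x\le y$. So $\overline{\mathbb F}_n/\overline F-1$ is a martingale, and (D2) gives

$$
E\big(\|\overline{\mathbb F}_n/\overline F-1\|_0^{b_n}\big)^2\le4/(na_n)\to0 .
$$

Hence $r_n=\overline F/\overline{\mathbb F}_n$ is finite on $[0,b_n]$ with probability tending to one, and $\|r_n-1\|_0^{b_n}\to_p0$. Where $r_n$ is finite, $(\mathbb Z_n-\mathbb Z)\overline F=r_n\Delta_n+(r_n-1)\mathbb V$. Since $\|\mathbb V/w\|<\infty$ almost surely by (2.6), it follows from (2.10) that

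$$
\|(\mathbb Z_n-\mathbb Z)\overline F/w\|_0^{b_n}\to_p0 .\tag{2.11}
$$

It remains to choose $w$. The choice $w=1$ is allowed, since $\int e^2dF=\sigma^2$ by (2.5). This gives (2.9).

Under Condition 2a take $w(x)=\int_x^\infty q(F)\,dI$. On $\{X>x\}$ we have $(X-x)\,q(F(X))\le w(x)$, because $q$ decreases. Therefore

$$
\frac{e(x)}{w(x)}\le E\left(\frac1{q(F(X))}\,\Big|\,X>x\right)=\frac1{1-F(x)}\int_{F(x)}^1\frac{dI}{q},
$$

and (H) gives $\int(e/w)^2dF\le4\int_0^1q^{-2}dI<\infty$. Thus (2.11) holds, and it implies (2.8) because $w\le M_2\,q(F)\,e$. ∎

The original proof of (2.9) also uses $\|e\,q(F)\|<\infty$, which is not listed in Condition 2b. The argument above does not need it.

## 3. Examples

The distributions $\overline F(x)=(1+x)^{-r}\{1+\log(1+x)\}^{-2}$ show that the hypotheses we have dropped were real restrictions.

**Example 3.1** ($r=1$). The mean is finite, so (2.1) holds for every $h\in\mathcal H(\downarrow)$. On the other hand $f(x)^{1/2}\sim1/(x\log x)$, and by Cauchy–Schwarz

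$$
\infty=\Big(\int_0^\infty f^{1/2}dI\Big)^2\le\int_0^\infty h(F)\,dI\int_0^1(1/h)\,dI .
$$

Conditions 1a and 1b of Hall and Wellner both imply $\int_0^\infty h(F)\,dI<\infty$. So both fail for every $h$.

**Example 3.2** ($r=2$). The variance is finite, so (2.9) holds. But $\overline F^{1/2}$ is not integrable, so Conditions 2a and 2b both fail.

## 4. Confidence bands for $e$

The bands in Corollary 5.2 of Hall and Wellner involve only $\mathbb V_n$, so they follow from (2.10) with $w=1$. Let $Q(a)=P(\|\mathbb B\|_0^1\le a)$, where $\mathbb B$ is standard Brownian motion.

**Corollary 4.1.** *Suppose that $\sigma^2<\infty$, that $0\le S_n\to_p\sigma$, and that $\hat b_n\to_p\infty$. For every $a>0$,*

$$
P\Big(\overline{\mathbb F}_n(x)\,|\hat e_n(x)-e(x)|\le n^{-1/2}aS_n\ \text{ for all }0\le x\le\hat b_n\Big)\to Q(a).
$$

*Proof.* By (2.5), $v$ decreases continuously and strictly from $\sigma^2$ to $0$. The continuous centered Gaussian process $\sigma^{-1}\mathbb V(v^{-1}(\sigma^2t))$, $0<t\le1$, has covariance $s\wedge t$. It is therefore a Brownian motion, and $\|\mathbb V\|/\sigma$ has the continuous distribution function $Q$.

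The event in question is $\{\|\mathbb V_n\|_0^{\hat b_n}\le aS_n\}$. Since $\|\mathbb V\|_0^b\uparrow\|\mathbb V\|$ as $b\to\infty$, (2.10) gives $\|\mathbb V_n\|_0^{\hat b_n}\to_p\|\mathbb V\|$. Slutsky's theorem completes the proof. ∎

In particular, $S_n$ may be the sample standard deviation and $\hat b_n$ the empirical $(1-a_n)$-quantile, for any $a_n\to0$. The original requirement $na_n/\log\log n\uparrow\infty$ is unnecessary.
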